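# Marginals of rank four, but not of rank three, determine the covariance spectrum of multivariate Student data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Burda, Görlich and Wacław found the limiting eigenvalue density of the empirical covariance matrix when the whole $N\times T$ data matrix has a radial law. We determine how much of this assumption is needed, for $N\le T$, $N/T\to r>0$ and bounded correlation matrices with limiting spectra. Their formula holds, as a weak limit, whenever every linear statistic of rank at most four has exactly the radial law. For the multivariate Student distribution with any tail exponent, we construct data for which every statistic of rank at most three has exactly the Student law, and yet the formula fails.

## I. Introduction

The spectrum of a large empirical covariance matrix is usually interpreted by comparison with a random matrix model. Such a model prescribes the joint law of all the data, although it is typically motivated by the behaviour of a few time series. We ask how many series must be described jointly before the predicted spectrum is forced.

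Let $X$ be a real $N\times T$ random matrix, with $N\le T$ and $N/T\to r\in(0,1]$. Put

$$c=\frac1T XX^\tau,\qquad \mu_c=\frac1N\sum_i\delta_{\lambda_i(c)} .$$

Convergence of measures is always weak convergence. We write $\|\cdot\|$ for the operator norm, $|\cdot|$ for the Euclidean norm, and $s\cdot\mu$ for the dilation of a measure $\mu$ by $s$.

Correlations between variables and between times are given by positive definite matrices $C$ and $A$. Throughout, they have bounded norms and convergent eigenvalue distributions, and $\operatorname{Tr}C=N$, $\operatorname{Tr}A=T$. Let $G$ have independent standard Gaussian entries. For $X=C^{1/2}GA^{1/2}$, the measure $\mu_c$ tends to a compactly supported law $\rho_G$ of mean one [2,3].

A *radial ensemble* is

$$X_0=R\,C^{1/2}\frac{G}{|G|}A^{1/2},$$

where $R>0$ is independent of $G$ and $R^2/NT$ converges in law to a random variable $S$. The main formula of Burda, Görlich and Wacław [1] can be written as

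$$\mathbb E\,\mu_c\to\mathbb E\,(S\cdot\rho_G).\tag{1}$$

Their principal example is the Student ensemble $X_0=\sqrt S\,C^{1/2}GA^{1/2}$ with $S=\nu/\chi^2_\nu$. For it, (1) gives

$$\rho_\nu(\lambda)=\frac{(\nu/2)^{\nu/2}}{\Gamma(\nu/2)}\lambda^{-\nu/2-1}\int e^{-\nu y/2\lambda}y^{\nu/2}\,d\rho_G(y).\tag{2}$$

Much later work concerns independent samples. This includes elliptical models with a separate radius for each sample [4,5], and the characterizations of Yaskov [6] and Xie [7] by spectra of projections of growing rank. Dependence along both rows and columns has been allowed under martingale or weak-correlation conditions [8,9]. In the other direction, Meckes and Meckes [10] showed that matrices with very different spectra have *approximately* Gaussian low-dimensional marginals. Finitely many exact projections identify an elliptical law among elliptical laws [11]. Here the competing law will be arbitrary.

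We write $X\sim_kX_0$ if, for each $N$,

$$\operatorname{Tr}B^\tau X\ \overset{d}{=}\ \operatorname{Tr}B^\tau X_0\qquad\text{for every }B\text{ of rank at most }k .$$

Equivalently, $U^\tau X$ and $U^\tau X_0$ have the same law for every $N\times k$ matrix $U$. In financial terms, any $k$ portfolios have exactly the joint return history that the model predicts. The assumption of [1] is the case $k=N$. We prove two results.

**Theorem 1.** *Let $X_0$ be a radial ensemble and let $X\sim_4X_0$. Put $\hat c=Nc/\operatorname{Tr}c$. Then $\mu_{\hat c}\to\rho_G$ in probability and $\operatorname{Tr}c/N\to S$ in law. In particular, (1) holds for $X$.*

**Theorem 2.** *Let $X_0$ be the Student ensemble with any $\nu>0$. There are matrices $X\sim_3X_0$ and a compactly supported law $\mu$ such that $\mu_c\to S\cdot\mu$ in law. The first three moments of $\mu$ equal those of $\rho_G$, and the fourth is strictly smaller. The limit of $\mathbb E\mu_c$ differs from (2).*

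Thus rank $N$ can be replaced by rank four, and four is optimal. Theorem 1 needs no further independence, invariance or moment assumption on $X$. The gap in Theorem 2 depends only on $r$; we do not estimate its size.

Several of our tools are classical. Equation (3) below is a form of the Markov–Krein, or Cifarelli–Regazzini, identity [12]. Large deviations of a spectral measure at a random vector appear in [13,14]. Section IV uses the saddle point method with Ehrenpreis cutoffs. Section VI uses Gårding's fractional integral [15], in the manner of Radon inversion on Grassmannians [16].

Sections II and III prove Theorem 1. Sections IV and V build an ensemble with four distinct eigenvalues whose rank-three moments are correct up to an order proportional to $N$. Section VI makes the marginals exact, and Section VII completes the proof of Theorem 2. Section VIII treats lower ranks.

## II. Low-rank marginals

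Let $g\in\mathbb R^N$ be a standard Gaussian vector independent of $X$. Put

$$M_j=\frac1N g^\tau c^jg,\qquad M=(M_1,\dots,M_k),\qquad q_a(x)=1+\sum_{j=1}^ka_jx^j .$$

If $q_a$ is positive on the spectrum of $c$, Gaussian integration gives

$$\mathbb E_g\,e^{-Na\cdot M/2}=\det q_a(c)^{-1/2}.\tag{3}$$

For $t_i\ge0$ let $B_t=\sum_{i=1}^k\sqrt{t_i/T}\,g_ih_i^\tau$, where $g_i,h_i$ are independent standard Gaussian vectors. Integrating over $h_i$ and then over $g_i$, we get

$$\mathbb E\,e^{i\operatorname{Tr}B_t^\tau X}=\mathbb E\prod_{i=1}^k\det(1+t_ic)^{-1/2}.\tag{4}$$

The matrix $B_t$ has rank at most $k$. The coefficient vectors $a$ of the polynomials $\prod_i(1+t_ix)$ fill a subset of $[0,\infty)^k$ with nonempty interior. By (3), (4) and the analyticity of the Laplace transform, *if $X\sim_kX_0$, then $M$ has the same law for $X$ and $X_0$.*

The ratios $\xi_j=M_j/M_1^j$ do not depend on the scale of the data. Hence, for radial $X_0$, the vector $\xi=(\xi_2,\dots,\xi_k)$ has the same law for $X$ as for the Gaussian ensemble.

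We need some estimates for that ensemble. The norm $\|c\|^{1/2}$ is a Lipschitz function of $G$ with constant $O(N^{-1/2})$. For Lipschitz $f$, the average $N^{-1}\sum_i f(\sqrt{\lambda_i})$ is Lipschitz with constant $O(N^{-1})$. Gaussian concentration therefore gives a constant $L_0$ and events $\mathcal E$, with $\mathbb P(\mathcal E^c)\le2e^{-N}$, on which $\|c\|\le L_0$ and $\mu_c$ is within a deterministic distance $o(1)$ of $\rho_G$. By (3), for fixed small $a$,

$$\mathbb E\big[e^{-Na\cdot M/2}\mathbf 1_{\mathcal E}\big]\le\exp\Big(-\frac N2\int\log q_a\,d\rho_G+o(N)\Big).\tag{5}$$

In particular, for each $\eta>0$ there is $\kappa(\eta)\in(0,1)$ such that, for large $N$,

$$\mathbb P\big(\mathcal E^c\cup\{|M_1-1|>\eta\}\big)\le e^{-\kappa(\eta)N}.\tag{6}$$

On $\mathcal E$ we have $\xi_2\le L_0/M_1$. So $\mathbb P(\xi_2>2L_0)\le e^{-\kappa N}$, where $\kappa=\kappa(1/2)$.

Now let $X\sim_2X_0$, so that the last bound also holds for $X$. Condition on $X$, put $\ell=\|\hat c\|\in[1,N]$, and let $g_1$ be the component of $g$ along a top eigenvector. Consider the event that $N/\ell\le g_1^2\le2N/\ell$ and that the other components contribute at most $2$ to $g^\tau\hat cg/N$. By the Gaussian density and Markov's inequality, its probability is at least $e^{-N/\ell}/7$. On this event $\xi_2\ge\ell/16$. With $L=\max(32L_0,2/\kappa)$ we conclude that

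$$\mathbb P(\|\hat c\|>L)\le7e^{-\kappa N/2}.\tag{7}$$

It follows that $g^\tau\hat cg/N\to1$ in probability. Since $M_1\to S$ in law,

$$\operatorname{Tr}c/N\to S\quad\text{in law}.\tag{8}$$

## III. Marginals of rank four

Let $X\sim_4X_0$. Write $\rho=\rho_G$ and $\rho_j=\int x^jd\rho$. Suppose that $\mu_{\hat c}$ does not tend to $\rho$ in probability.

By (7), along a subsequence its law converges to a law on the compact set of mean-one measures on $[0,L]$. We can choose the subsequence so that the support of this limit contains some $\mu\ne\rho$. There are then events $\mathcal F$, of probability at least $1/N$, on which $\|\hat c\|\le L$ and $\mu_{\hat c}$ is within $o(1)$ of $\mu$.

Call a polynomial $q=q_a$ of degree at most four *balanced* if $\int xq'(x)/q(x)\,d\rho=0$. We claim that every balanced $q$ with small enough $a$ satisfies

$$\int\log q\;d(\mu-\rho)\ge-\Delta^2,\qquad\text{where}\quad \Delta=\int\frac x{q(x)}\,d(\mu-\rho).\tag{9}$$

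For $\sigma$ near $1$ define

$$\alpha=\frac{\sigma-1}{\rho_2},\qquad q^\sigma(x)=q(\sigma x)+\alpha\sigma x,\qquad \psi(\sigma)=\int\log q^\sigma d\rho-\alpha\int\frac xq\,d\rho .$$

Balance gives $\psi'(1)=0$. For $q=1$ one finds $\psi''(1)=1/\rho_2$. We can therefore fix a small $\eta>0$ such that, for all small balanced $a$ and $|\sigma-1|\le\eta$, the estimate (5) applies to $q^\sigma$ and

$$\psi(\sigma)\ge\int\log q\,d\rho+\frac{(\sigma-1)^2}{4\rho_2}.\tag{10}$$

Put $m_j=\int x^j/q\,d\mu$ and $I=\int\log q\,d\mu-a\cdot m$. As $a\to0$, we have $I\to0$ and $m_1\to1$. We estimate in two ways the probability that $\xi$ is near $\xi^*=(m_j/m_1^j)_{j=2}^4$.

*Lower bound, using $X$.* On $\mathcal F$, change the covariance of $g$ to $q(\hat c)^{-1}$. The vector $\hat M=(g^\tau\hat c^jg/N)_j$ then tends to $m$ in probability. The density of the old law of $g$ with respect to the new one is $\det q(\hat c)^{-1/2}e^{Na\cdot\hat M/2}$. Hence every fixed neighbourhood $\mathcal U$ of $\xi^*$ satisfies

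$$\mathbb P(\xi\in\mathcal U)\ge e^{-NI/2-o(N)}.\tag{11}$$

*Upper bound, using the Gaussian ensemble.* Suppose that, for some $\gamma>0$ and all $|\sigma-1|\le\eta$,

$$\int\log q^\sigma d\rho-\alpha m_1\ge\int\log q\,d\mu+3\gamma.\tag{12}$$

By (6), for small $a$ the events $\mathcal E^c$ and $|m_1/M_1-1|>\eta$ are exponentially less likely than the bound (11). Divide the remaining values of $m_1/M_1$ into finitely many short intervals, and take $\mathcal U$ small.

If $\xi\in\mathcal U$ and $m_1/M_1$ lies in the interval with centre $\sigma$, then each $\sigma^jM_j$ is close to $m_j$. The coefficient vector $a^\sigma$ of $q^\sigma$ then satisfies

$$a^\sigma\cdot M\le a\cdot m+\alpha m_1+\gamma .$$

By (5), (12) and Markov's inequality, the part of this event inside $\mathcal E$ has probability at most $e^{-N(I+2\gamma)/2+o(N)}$. Summing over the intervals contradicts (11).

So (12) fails for every $\gamma>0$. Its left side equals $\psi(\sigma)-\alpha\Delta$. By compactness, some $\sigma$ satisfies $\psi(\sigma)-\alpha\Delta\le\int\log q\,d\mu$. Using (10) and $\rho_2\ge1$, we obtain

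$$\int\log q\,d(\mu-\rho)\ge\frac{(\sigma-1)^2/4-(\sigma-1)\Delta}{\rho_2}\ge-\Delta^2,$$

which proves (9).

Let $n\ge2$ be the first index with $d_n=\int x^nd(\mu-\rho)\ne0$. Take complex numbers $t_1,\dots,t_4$, closed under conjugation and with sum zero. Write $p_l(t)=\sum_it_i^l$ and put

$$q(x)=\prod_{i=1}^4(1-\varepsilon t_ix)+bx .$$

For $b=0$ the balance integral is $O(\varepsilon^2)$, and its derivative in $b$ is close to $1$. Thus $q$ is balanced for some real $b=O(\varepsilon^2)$. Expansion in $\varepsilon$ gives

$$\int\log q\,d(\mu-\rho)=-\frac{\varepsilon^n}{n}p_n(t)\,d_n+O(\varepsilon^{n+1}),\qquad \Delta=O(\varepsilon^{\max(2,n-1)}).$$

Since $\Delta^2=O(\varepsilon^{n+1})$, inequality (9) implies $p_n(t)\,d_n\le0$.

But $p_n(t)$ takes both signs. For odd $n$, take $t=\pm(2,-1,-1,0)$. For even $n$, take $t=(e^{i\theta},e^{-i\theta},-e^{i\theta},-e^{-i\theta})$, which gives $p_n=4\cos n\theta$. This contradiction shows that $\mu_{\hat c}\to\rho$. Together with (8), it proves Theorem 1. ∎

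With only three numbers $t_i$, the argument stops at $n=4$, because $t_1+t_2+t_3=0$ implies $p_4=p_2^2/2\ge0$. It then shows only that the fourth moment cannot increase. We now show that it can decrease.

## IV. Moments on a lattice

The multiplicities of the eigenvalues in our construction will be random. The following lemma supplies their law.

**Lemma.** *Let $\Lambda_N$ be holomorphic in a fixed ball about $0\in\mathbb C^3$, real for real arguments, with $\Lambda_N(0)=0$. Suppose that $\Lambda_N\to\Lambda$ uniformly and that $\nabla^2\Lambda(0)$ is positive definite. For each $\varepsilon>0$ there is $\beta\in(0,1/6]$, depending only on $\Lambda$, the ball and $\varepsilon$, with the following property. For large $N$ there is a random $n\in\mathbb Z^3$ such that $|n/N-\nabla\Lambda(0)|\le\varepsilon$, $n/N\to\nabla\Lambda(0)$ in probability, and*

$$\mathbb E\,e^{n\cdot w}=e^{N\Lambda_N(w)}+O(|w|^D)\quad\text{as }w\to0,\qquad D=\lfloor\beta N\rfloor .$$

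*Proof.* Put $\bar x=\nabla\Lambda_N(0)$. There are $b\in(0,1)$ and $0<\kappa\le K$ such that, for large $N$ and real $\theta,\zeta\in[-3b,3b]^3$, the function $\Lambda_N(\theta)$ is uniformly convex and

$$\operatorname{Re}\Lambda_N(\theta+i\zeta)\le\Lambda_N(\theta)-\kappa|\zeta|^2,\qquad \kappa|\theta|^2\le\Lambda_N(\theta)-\bar x\cdot\theta\le K|\theta|^2 .$$

Convolve the indicator of $[-2b,2b]$ with $N$ uniform probability densities on $[-b/N,b/N]$. Let $\chi$ be the product of three copies of this function, one for each coordinate. Then $\chi=1$ on $[-b,b]^3$ and $\chi=0$ outside $[-3b,3b]^3$. Its derivatives of order $j\le N$ are bounded by $(N/b)^j$. Define real weights

$$\omega(n)=\frac1{(2\pi)^3}\int\chi(\zeta)\,e^{N\Lambda_N(i\zeta)-in\cdot\zeta}\,d\zeta .$$

Write $x=n/N$ and $u=|x-\bar x|$. Integrate by parts $N$ times in the coordinate where $x-\bar x$ is largest, and use Cauchy's estimates. This gives

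$$|\omega(n)|\le(K_1/u)^N.\tag{13}$$

By Fourier inversion, $\omega$ has the required moments of degree below $D$. It remains to make the weights nonnegative and to confine their support.

Let $\theta$ satisfy $K|\theta|^2\le\kappa b^2/2$ and $\theta\cdot(x-\bar x)\ge0$. Discard the integral outside $[-b,b]^3$, and translate the remaining contour by $\theta$. On the discarded region and on the sides swept out by the translation, the integrand is at most $e^{-\kappa b^2N/2}$ in modulus. Therefore

$$\omega(n)=\frac1{(2\pi)^3}\int_{[-b,b]^3}e^{N[\Lambda_N(\theta+i\zeta)-x\cdot(\theta+i\zeta)]}d\zeta+O(e^{-\kappa b^2N/2}).$$

Fix a small $\varepsilon_1\le\varepsilon/2$ with $\varepsilon_1^2/4\kappa<\kappa b^2/2$. For $u\le\varepsilon_1$, choose $\theta$ with $\nabla\Lambda_N(\theta)=x$. By Laplace's method, uniformly in $x$, the integral is positive and of order $N^{-3/2}e^{-NJ}$. Here $J=x\cdot\theta-\Lambda_N(\theta)$ lies between $u^2/4K$ and $u^2/4\kappa$. Hence

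$$N^{-2}e^{-Nu^2/4\kappa}\le\omega(n)\le e^{-Nu^2/4K}\qquad(u\le\varepsilon_1).\tag{14}$$

For $u>\varepsilon_1$, choose $\theta$ of length $\varepsilon_1/2K$ in the direction of $x-\bar x$. With $\kappa_1=\varepsilon_1^2/16K$ this gives

$$|\omega(n)|\le e^{-4\kappa_1N}\qquad(u>\varepsilon_1).\tag{15}$$

We now move the weights with $u>\varepsilon_1$ towards the centre. Put $\varepsilon_2=2\sqrt{\kappa\kappa_1}<\varepsilon_1$ and take $\beta\le\varepsilon_2$. The region $u\le\varepsilon_2$ contains a cubic grid of $D^3$ lattice points with spacing $h=\lfloor\varepsilon_2N/D\rfloor$. Let $\ell_z$ be the Lagrange interpolation polynomials of this grid. In each coordinate their denominators have modulus

$$h^{D-1}j!\,(D-1-j)!\ge\big(h(D-1)/2e\big)^{D-1}.$$

Consequently $|\ell_z(n)|\le[K_2(1+u)]^{3D}$, with $K_2\ge1$ independent of $\beta$.

Replace each point mass $\delta_n$ with $u>\varepsilon_1$ by $\sum_z\ell_z(n)\delta_z$. This preserves all moments of degree below $D$. It changes the weight of a grid point by at most

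$$\sum_{u>\varepsilon_1}|\omega(n)|\,[K_2(1+u)]^{3D}.$$

By (13), there is $u_0$ such that the terms with $u>u_0$ contribute at most $e^{-3\kappa_1N}$, for every $\beta\le1/6$. Choose $\beta$ so small that $[K_2(1+u_0)]^{3\beta}\le e^{\kappa_1}$. By (15), the whole sum is then at most $e^{-2\kappa_1N}$.

By (14), each grid point had weight at least $N^{-2}e^{-\kappa_1N}$. The new weights therefore form a probability law supported in $u\le\varepsilon_1$. The upper bound in (14) gives the convergence in probability. ∎

## V. Four-point ensemble and Gaussian ensemble

From here until the last step of Section VII we take $C=1_N$ and $A=1_T$. Then $\rho$ is the Marchenko–Pastur law. The polynomials $q_a$ are now cubic.

The four-point Gauss quadrature of $\rho$ has distinct positive nodes and positive weights, and it reproduces the moments of orders $0,\dots,7$. The map from nodes and weights to these moments is locally invertible, since its Jacobian is a nonzero multiple of a confluent Vandermonde determinant. So for small $\eta>0$ there is a law

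$$\mu^*=\sum_{l=0}^3f_l\,\delta_{y_l},\qquad f_l>0,\quad y_l>0\text{ distinct},$$

whose first six moments are

$$\rho_1,\quad\rho_2,\quad\rho_3,\quad\rho_4-\eta^2,\quad\rho_5,\quad\rho_6-\eta .$$

Consider the quadratic form

$$\mathcal Q(a)=\eta^2(a_2^2+2a_1a_3)+\eta\,a_3^2+\frac{\sigma^2}2\,(a_1+2\rho_2a_2+3\rho_3a_3)^2 .$$

On the plane where the last bracket vanishes, it equals $\eta^2(a_2^2-4\rho_2a_2a_3-6\rho_3a_3^2)+\eta a_3^2$. This is positive definite for small $\eta$. Fix such an $\eta$, and then fix $\sigma$ so large that $\mathcal Q$ is positive definite on $\mathbb R^3$.

The last term of $\mathcal Q$ will come from a small fluctuation of the overall scale. Let $V$ have density proportional to $e^{-N(v-1)^2/2\sigma^2}$ on $[1/2,3/2]$. Let $\lambda$ be any spectrum of $GG^\tau/T$ allowed by the event $\mathcal E$. Put

$$\Phi(a)=\mathbb E_V\prod_{j=1}^Nq_a(V\lambda_j)^{-1/2}.$$

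Up to normalization, this is the integral of $e^{N\Xi(v,a)}$, where

$$\Xi(v,a)=-\frac{(v-1)^2}{2\sigma^2}-\frac1{2N}\sum_j\log q_a(v\lambda_j).$$

For $a$ in a small complex ball, independent of $N$ and $\lambda$, the second term is uniformly small on the disc $|v-1|\le1$. Thus $\Xi$ has a unique critical point $v(a)$ near $1$. Move the contour to the horizontal line through $v(a)$; the end pieces are exponentially smaller than the saddle contribution. Laplace's method gives, uniformly,

$$\Phi(a)=e^{N\Xi(v(a),a)}\Big[\big(-\sigma^2\partial_v^2\Xi(v(a),a)\big)^{-1/2}+o(1)\Big].$$

The bracket is close to $1$. Hence $N^{-1}\log\Phi$ is holomorphic. It converges uniformly to the critical value $\ell(a)$ obtained by replacing the average over $\lambda$ with integration against $\rho$. To second order,

$$\ell(a)=-\frac12\sum_j\rho_ja_j+\frac14\sum_{i,j}\rho_{i+j}a_ia_j+\frac{\sigma^2}8\Big(\sum_jj\rho_ja_j\Big)^2+O(|a|^3).$$

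By the choice of $\mu^*$, this says

$$\ell(a)+\frac12\int\log q_a\,d\mu^*=\frac14\mathcal Q(a)+O(|a|^3).\tag{16}$$

Now let $\lambda'$ be a spectrum in which $y_1,y_2,y_3$ have multiplicities $n_1,n_2,n_3$, and $y_0$ fills the remaining places. Then

$$\prod_jq_a(\lambda_j')^{-1/2}=q_a(y_0)^{-N/2}e^{n\cdot w},\qquad w_l=-\frac12\log\frac{q_a(y_l)}{q_a(y_0)} .$$

The derivative of $a\mapsto w$ at $0$ is invertible, because a cubic that takes equal values at four points is constant. We may therefore define

$$\Lambda_N(w)=\frac1N\log\Phi(a)+\frac12\log q_a(y_0).$$

By (16), the limit of $\Lambda_N$ has gradient $(f_1,f_2,f_3)$ and a positive definite Hessian at $0$.

Apply the Lemma with $\varepsilon=\frac12\min_lf_l$, so that all four multiplicities are positive. It applies with the same $\beta$ along every sequence of allowed spectra $\lambda$, and hence uniformly in $\lambda$. Its weights are given by explicit formulas and can be taken measurable in $\lambda$.

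We can now define two ensembles. Let $G'$ be a Gaussian matrix conditioned on $\mathcal E$ and independent of $V$, and put $Y_0=\sqrt V\,G'$. To obtain $Y$, draw $\lambda$ as the spectrum of $G'G'^\tau/T$, and then draw $n$ by the Lemma. Give $Y$ the singular values $\sqrt{T\lambda'_j}$ and independent Haar singular vectors.

Both ensembles are invariant under left and right orthogonal transformations. Both have norm at most $\sqrt{KT}$, for a constant $K$. The spectrum of $YY^\tau/T$ tends to $\mu^*$ in probability, and

$$\mathbb E\det q_a(YY^\tau/T)^{-1/2}=\mathbb E\det q_a(Y_0Y_0^\tau/T)^{-1/2}+O(|a|^D).\tag{17}$$

## VI. Exact marginals

Let $B$ have rank at most three, with squared singular values $x=(x_1,x_2,x_3)$. By invariance,

$$\mathcal R(x):=\mathbb E\,e^{i\operatorname{Tr}B^\tau Y_0}-\mathbb E\,e^{i\operatorname{Tr}B^\tau Y}=\sum_m\mathcal R_m(x),$$

where $\mathcal R_m$ belongs to the space $\mathcal P_m$ of symmetric homogeneous polynomials of degree $m$ in three variables.

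We first show that $\mathcal R_m=0$ for $m<D$. Define a linear map of $\mathcal P_m$ into itself by $(\mathcal TP)(t)=\mathbb E\,P(x(B_t))$. Equations (4) and (17) give $\mathcal T\mathcal R_m=0$. Apply (4) also to an invariant ensemble with a fixed spectrum $\lambda\in[0,\infty)^N$. It shows that the image of $\mathcal T$ contains the term of degree $m$ in

$$\prod_{i,j}(1+t_i\lambda_j)^{-1/2}=\exp\sum_{l\ge1}\frac{(-1)^l}{2l}\,p_l(t)\,p_l(\lambda).$$

For $m\le N$, the power sums $p_1(\lambda),\dots,p_m(\lambda)$ are algebraically independent. The image therefore contains every product of the $p_l(t)$ of total degree $m$. So $\mathcal T$ is onto, hence injective, and $\mathcal R_m=0$.

By invariance and the norm bound, each entry of $Y$ or $Y_0$ has $2m$-th moment at most $K^m(2m-1)!!$. Taking $B$ diagonal, we get $|\mathcal R_m(x)|\le2(3K\|x\|_1/2)^m/m!$ for complex $x$, where $\|x\|_1=\sum_i|x_i|$. Thus, for $30K\delta\le1$,

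$$|\mathcal R(\delta x)|\le\epsilon_N\,e^{\|x\|_1/20},\qquad\epsilon_N=2(30K\delta)^D.\tag{18}$$

Let $G$ be independent of $Y$ and $Y_0$, and let $\gamma_2$ be the law of $\sqrt2\,G$. The rest of this section proves the following statement.

**Proposition.** *For a sufficiently small fixed $\delta>0$ and all large odd $N$, there is a real function $h$ on $N\times T$ matrices, with $|h|\le e^{-N}$, such that the Fourier transform of*

$$\mathcal N=\operatorname{law}(G+\sqrt\delta\,Y)-\operatorname{law}(G+\sqrt\delta\,Y_0)+h\gamma_2$$

*vanishes on all matrices of rank at most three.*

*Proof.* We regard symmetric functions of three variables as functions of complex $3\times3$ matrices, through their eigenvalues. Put $n=(N-3)/2$ and $\Gamma_3(s)=\pi^{3/2}\Gamma(s)\Gamma(s-\frac12)\Gamma(s-1)$.

*An inversion formula.* Let $U$ be a uniformly distributed $N\times3$ matrix with orthonormal columns. For a fixed such matrix $U_0$, the matrix $\mathcal B=U_0^\tau UU^\tau U_0$ has the beta density [17]

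$$\frac{\Gamma_3(N/2)}{\Gamma_3(3/2)\Gamma_3(n)}\det\mathcal B^{-1/2}\det(1-\mathcal B)^{n-2},\qquad0<\mathcal B<1 .$$

For $P\in\mathcal P_m$ and symmetric $Z$, put $\mathcal AP(Z)=\mathbb E\,P(\mathcal BZ)$. Then $\mathcal AP(x(B))=\mathbb E_UP(U^\tau BB^\tau U)$. For $H>0$, the substitution $Q=H^{1/2}\mathcal BH^{1/2}$ gives

$$\det H^{n-\frac12}\,\mathcal AP(HZ)=\frac{\Gamma_3(N/2)}{\Gamma_3(3/2)}\int_{0<Q<H}P(QZ)\det Q^{-\frac12}\,\frac{\det(H-Q)^{n-2}}{\Gamma_3(n)}\,dQ .$$

The kernel $\det Q^{n-2}/\Gamma_3(n)$ on the cone $Q>0$ has Laplace transform $\det(\cdot)^{-n}$ [15,17]. Convolution with it is therefore inverted by $\det(\partial_H)^n$, where $(\partial_H)_{ij}=\frac12(1+\delta_{ij})\,\partial/\partial H_{ij}$. Define

$$\mathcal DP(Z)=\frac{\Gamma_3(3/2)}{\Gamma_3(N/2)}\,\det(\partial_H)^n\Big[\det H^{n-\frac12}P(HZ)\Big]_{H=1}.$$

We have shown that $\mathcal D\mathcal A=1$. Both operators preserve the finite-dimensional space $\mathcal P_m$, so $\mathcal A\mathcal D=1$ as well.

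Apply Cauchy's formula in the six entries of $H$, on circles of radius $1/30$. It gives $\mathcal DP(Z)=\int P(HZ)\,\Theta(dH)$. Here $\Theta$ is a complex measure, independent of $P$, on complex symmetric matrices with $\|H-1\|\le1/10$.

The operator $\det(\partial_H)^n$ is a sum of $6^n$ derivatives of order $3n$, with coefficients of modulus at most one. Moreover $(3n)!\le27^n(n!)^3$, and $\Gamma_3(N/2)$ is of order $(n!)^3$. So the total variation of $\Theta$ is at most $K_3^N$, for an absolute constant $K_3$.

Summing over homogeneous parts, we obtain, for every entire symmetric $F$ and every $B$ of rank at most three,

$$F(x(B))=\int\Theta(dH)\;\mathbb E_U\,F(HU^\tau BB^\tau U).\tag{19}$$

*The correcting density.* Take $F(Z)=e^{\operatorname{Tr}Z/2}\mathcal R(\delta Z)$ and multiply (19) by $e^{-|B|^2}$. The left side becomes $e^{-|B|^2/2}\mathcal R(\delta x)$, which is the value required of the Fourier transform of $h\gamma_2$. With $W=U^\tau B$, the integrand on the right becomes

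$$e^{-|B-UW|^2}\,\phi_H(W),\qquad \phi_H(W)=e^{-\operatorname{Tr}W^\tau(1-H/2)W}\,\mathcal R(\delta HWW^\tau).\tag{20}$$

This expression is defined for $B$ of any rank, and $\phi_H$ is entire on $\mathbb C^{3\times T}$. The moduli of the eigenvalues of $HWW^\tau$ sum to at most its trace norm, which is at most $1.1|W|^2$. For $W=W_1+iW_2$, equation (18) gives

$$|\phi_H(W)|\le\epsilon_N\exp\Big(-\tfrac12|W_1|^2+\tfrac12|W_2|^2+0.105|W|^2\Big)\le\epsilon_N\,e^{-|W_1|^2/4+|W_2|^2}.$$

To evaluate the inverse Fourier transform of $\phi_H$ at $w\in\mathbb R^{3\times T}$, shift the contour to $W_2=-w/2$. The result has modulus at most

$$\epsilon_N(2\pi)^{-3T}(4\pi)^{3T/2}e^{-|w|^2/4}.$$

This is $8^T\epsilon_N$ times the Gaussian density of variance two on $\mathbb R^{3\times T}$. The first factor in (20) is the Fourier transform of the Gaussian of variance two in the remaining directions. So (20) is the Fourier transform of a measure whose density with respect to $\gamma_2$ is bounded by $8^T\epsilon_N$.

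Integrating over $U$ and $H$ gives a function $h$ with the required transform and with

$$|h|\le2\,(30K\delta)^D\,8^T\,K_3^N .$$

Both $D$ and $T$ are proportional to $N$, and $\beta$ does not depend on $\delta$. The bound is therefore below $e^{-N}$ for a small fixed $\delta$. Since the required transform is real and even in $B$, we may replace $h$ by its real part. ∎

## VII. Multivariate Student ensemble

Let $v_N$ equal $2$ with probability $e^{-N}$, and $1+\delta V$ otherwise. For large odd $N$, define

$$\mathbb Q=\operatorname{law}(\sqrt{v_N}\,G)+(1-e^{-N})\,\mathbb P(\mathcal E)\,\mathcal N .$$

Variances of independent Gaussian matrices add, so

$$\operatorname{law}(\sqrt{1+\delta V}\,G)\ge\mathbb P(\mathcal E)\operatorname{law}(G+\sqrt\delta\,Y_0).$$

Together with $|h|\le e^{-N}$, this gives

$$\mathbb Q\ge(1-e^{-N})\,\mathbb P(\mathcal E)\operatorname{law}(G+\sqrt\delta\,Y).$$

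The measure $\mathcal N$ has total mass zero, so $\mathbb Q$ is a probability law. A matrix $X'$ with this law satisfies $X'\sim_3\sqrt{v_N}\,G$ exactly. It can be coupled to equal $G+\sqrt\delta\,Y$ with probability tending to one.

*The spectrum of $X'$.* By the theorem of Dozier and Silverstein [18], if $Y$ is independent of $G$ and the spectrum of $YY^\tau/T$ has a nonrandom limit, then so does the covariance spectrum of $G+\sqrt\delta\,Y$. The norms here are $O(\sqrt T)$ with Gaussian tails. Hence the limit has compact support and the moments converge.

By Wick's formula, the $j$-th moment of the limit is $\delta^j$ times the $j$-th moment of $\mu^*$, plus a polynomial in $\delta$, $r$ and the lower moments of $\mu^*$. With $Y_0$ in place of $Y$, the same formula gives the moments of $(1+\delta)\cdot\rho$. So the limit for $X'$ is $(1+\delta)\cdot\mu$, where $\mu$ shares its first three moments with $\rho$ and

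$$\int x^4d\mu=\rho_4-\frac{\eta^2\delta^4}{(1+\delta)^4}.\tag{21}$$

For even $N$, perform the construction in size $(N+1)\times(T+1)$ and delete a row and a column. This preserves the relation $\sim_3$ and, by interlacing, the limiting spectrum.

*The Student scale.* Let $p$ be the density of $\log S$. It is continuous and positive. The variables $z_N=\log(v_N/(1+\delta))$ are uniformly bounded and tend to zero in probability. Put

$$p_\varepsilon=(1-\varepsilon)\,p\,\mathbf 1_{[-1/\varepsilon,1/\varepsilon]}.$$

For fixed $\varepsilon$, the function $\mathbb E\,p_\varepsilon(y-z_N)$ is supported in a fixed compact interval. On that interval $p$ is bounded below and $\mathbb E\,p(y-z_N)\to p(y)$ uniformly. Hence, for large $N$,

$$\mathbb E\,p_\varepsilon(y-z_N)\le p(y)\qquad\text{for all }y.\tag{22}$$

Let $\varepsilon=\varepsilon(N)\to0$ slowly enough that (22) still holds. Define the law of $X$ as

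$$\int p_\varepsilon(y)\operatorname{law}\Big(\sqrt{\tfrac{e^y}{1+\delta}}\,X'\Big)dy+\int\big[p(y)-\mathbb E\,p_\varepsilon(y-z_N)\big]\operatorname{law}\big(e^{y/2}G\big)\,dy .$$

For the finitely many small $N$, take $X=X_0$. If $X'$ is replaced by $\sqrt{v_N}\,G$, this mixture becomes exactly the law of $\sqrt S\,G$. Therefore $X\sim_3X_0$. The first term has mass tending to one, and $p_\varepsilon\to p$ in $L^1$. Thus $\mu_c\to S\cdot\mu$ in law.

*General correlations.* Replace $X$ by $C^{1/2}XA^{1/2}$, which preserves $\sim_3$. Independent matrices with bounded norms and limiting spectra are asymptotically free if one of them is orthogonally invariant [19]. Apply this to the invariant matrix $G+\sqrt\delta\,Y$, first on the side of $A$ and then on the side of $C$.

Each step is a free multiplicative convolution with a law of mean one. Such a convolution sends the $j$-th moment to itself plus a polynomial in the lower moments. So the first three moments still agree with those of $\rho_G$, and the gap in (21) is unchanged.

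Finally, for real $t$,

$$\mathbb E\,S^{it}=(\nu/2)^{it}\,\frac{\Gamma(\nu/2-it)}{\Gamma(\nu/2)}\ne0 .$$

By uniqueness of the Mellin transform, $\mathbb E(S\cdot\mu)$ determines $\mu$. It therefore differs from (2). This proves Theorem 2. ∎

## VIII. Examples

*Rank two.* Let $X\sim_2X_0$, with $X_0$ the Student ensemble. A mean-one law on $[0,L]$ gives mass at least $1/2L$ to $[1/2,L]$. By (7) and (8), every limit point $\bar\rho$ of $\mathbb E\mu_c$ satisfies

$$\frac1{2L}\,\mathbb P(S>2\lambda)\le\bar\rho\big((\lambda,\infty)\big)\le\mathbb P(S>\lambda/L).$$

Both bounds are of order $\lambda^{-\nu/2}$. The tail exponent found in [1] is thus forced already by rank two, although the density is not forced until rank four.

*Rank one.* Take the Student ensemble with $C=1_N$ and $A=1_T$. For every mean-one law $\mu$ on $[0,\infty)$ there are matrices $X\sim_1X_0$ with $\mu_c\to S\cdot\mu$ in law.

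To see this, first let $\mu$ be supported in a compact interval of $(0,\infty)$. Let $Y$ be an invariant ensemble with a deterministic spectrum in that interval, tending to $\mu$. For a unit vector $u$, the row $u^\tau Y$ is rotation invariant. The variable $z_N=\log(|u^\tau Y|^2/T)$ is bounded, tends to zero in probability, and has a law independent of $u$.

The density of $\log(S\chi_T^2/T)$ tends uniformly to $p$, so (22) holds with this density on the right. Mix the matrices $e^{y/2}Y$ with weight $p_\varepsilon(y)$. Supply the missing weight by the matrices $e^{y/2}\sqrt T\,O$, where $O$ has uniformly random orthonormal rows. Then $u^\tau X$ has exactly the Student law for every $u$. A diagonal argument extends the result to general $\mu$. In particular, for $\nu>2$, rank one permits spectral tails heavier than $\lambda^{-\nu/2}$.

*Constant scale.* The random scale is essential in Theorem 2. If $X_0$ is Gaussian, then $\operatorname{Tr}c/N\to1$, and the two estimates of Section III apply to $M$ itself in place of $\xi$. Already under $X\sim_2X_0$, they give $\int\log q\,d(\mu-\rho)\ge0$ for every quadratic $q_a$ near $1$, with no balance condition. The choice $t=(e^{i\theta},e^{-i\theta})$ then forces $\mu=\rho$.

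## IX. Summary

We considered $N\le T$, $N/T\to r>0$ and bounded correlation matrices with limiting spectra. In this regime the formula of Burda, Görlich and Wacław holds, as a weak limit, for every data matrix whose marginals of rank four agree exactly with those of a radial ensemble.

For the Student ensemble this cannot be improved. For every $\nu>0$ we constructed data in which any three portfolios have exactly the Student law, while the limiting mean spectrum differs from $\rho_\nu$. Marginals of rank two or three still fix the tail exponent $\nu/2$. For uncorrelated data with $\nu>2$, marginals of rank one do not fix even that.
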